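# Three Maximal Decidable Logics of ω-Regular Future Modalities for Process Rewrite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider all linear temporal logics built from the Boolean connectives, including negation, and ω-regular future modalities. We determine for which of them model checking of the infinite runs of action-labelled process rewrite systems (PRS) is decidable. There are exactly three maximal decidable sets of modalities. They contain *next*, *strict eventually*, and a parity modality, respectively. Any set contained in none of them yields a fixed formula that is undecidable already for PA processes. For a finite set given by Büchi automata, telling the decidable case from the undecidable one is PSPACE-complete. We also prove that an LTL fragment closed under Boolean connectives and propositional substitutions is decidable for PA, or for PRS, if and only if each of its formulae is equivalent to an almost linear Büchi automaton.

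## 1 Introduction

Programs that combine recursion with parallel threads resist automata-based model checking. A property automaton can synchronize threads that do not communicate otherwise, and LTL model checking is therefore undecidable already for the process algebra PA [4]. Decidability has been regained one fragment at a time. The main decidable fragments share a feature: their counterexamples are recognized by the *almost linear Büchi automata* (ALBA) of Babiak, Řehák, and Strejček [3], which correspond to the logic LIO. Is this shape of automata necessary? And which temporal operators can be allowed together?

We answer both questions for logics closed under negation and interpreted over infinite sequences of actions. The main result covers every set of ω-regular future modalities. Model checking of *process rewrite systems* (PRS), which subsume PA, pushdown systems, and Petri nets, is decidable if the set lies in one of three explicit classes. Otherwise one fixed formula is undecidable for PA. For example, let $\mathsf{Par}\,\varphi$ say that $\varphi$ holds at a finite and even number of positions. This modality can be nested freely with *infinitely often*, but combining it with *next* or with *eventually* is undecidable.

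The central step is an undecidability theorem with very weak assumptions. We start from any single ω-regular property that violates a certain identity. Using only propositional substitutions and Boolean connectives, we force two threads to exchange messages. We cannot hide an action, make a sequence of actions atomic, or shift the property in time, as a logic need not allow any of these. A counting argument replaces them. It follows that ALBA mark the exact decidability boundary for LTL fragments closed under Boolean connectives and propositional substitutions.

**Related work.** The closest result is due to Bozzelli, Křetínský, Řehák, and Strejček [6], who locate the boundary among fragments generated by the standard operators. They show that *strict eventually* with its past counterpart is decidable for PRS, while *until* alone, and *next* with *infinitely often*, are undecidable for PA. To and Libkin [13] extend positive results of this kind to other systems. Lugiez and Schnoebelen [9] treat PA reachability under certain regular constraints. Modalities beyond LTL go back to Wolper [15].

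The identity we use defines Schützenberger's semigroup variety DS [12]. Its aperiodic part DA is studied on infinite words by Diekert and Kufleitner [8], whose results essentially contain the aperiodic case of Lemma 3. Amarilli and Paperman [1] use these varieties to study the complexity of interleaving given finite words, with whole words as atomic steps. They also turn a one-sided constraint into an exact one by balancing letter counts, as we do at the end of Lemma 10. Our decision procedure combines saturation in the style of Mayr [10] and Bozzelli [5] with a Ramsey rearrangement of the kind used for group languages by Cano, Guaiana, and Pin [7].

Section 2 introduces the logics and the three classes. Section 3 defines PRS and states the theorems. Sections 4 and 5 contain the reductions giving undecidability and decidability. Section 6 classifies the modalities, and Section 7 concludes.

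## 2 Linear temporal logic (LTL)

For a word $w$, we write $w(i)$ for its letter at position $i\ge0$, $w_i$ for the suffix starting there, and $\mathrm{alph}(w)$ for its set of letters. For a nonempty alphabet $B$, the set $\mathrm{Inf}(B)$ consists of the words of $B^\omega$ containing each letter of $B$ infinitely often. The *residual* of $L$ by $p$ is $\{w\mid pw\in L\}$. Recall that an ω-regular language has finitely many residuals and is determined by its ultimately periodic words.

A *modality* of arity $r$ is an ω-regular language $M$ over $\{0,1\}^r$, given by a Büchi automaton. For a set $O$ of modalities, $\mathrm{LTL}(O)$ has the syntax
$$\varphi::=a\mid\neg\varphi\mid\varphi\wedge\varphi\mid M(\varphi_1,\dots,\varphi_r),$$
where $a$ is an atomic proposition and $M\in O$. Letters are sets of atomic propositions. We put $w\models M(\varphi_1,\dots,\varphi_r)$ iff $T(w)\in M$, where $T(w)(i)$ is the vector of truth values of $\varphi_1,\dots,\varphi_r$ on $w_i$. This definition is expressible in monadic second-order logic, so each formula effectively defines an ω-regular language. Examples of modalities are $\mathsf X$, $\mathsf U$, $\mathsf F$, $\mathsf{GF}$, strict eventually $\mathsf F_{\mathsf s}$, and $\mathsf{Par}$.

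An *instance* of $L\subseteq\Sigma^\omega$ is a language $h^{-1}(L)$, where $h:\Gamma\to\Sigma$ maps letters to letters. Taking an instance amounts to substituting propositional formulae for atomic propositions. Letters of an arbitrary finite alphabet $\Gamma$ can be encoded as singletons. A *fragment* is a class of ω-regular languages closed under Boolean operations and instances. Every $\mathrm{LTL}(O)$ defines a fragment.

### 2.1 Tame languages

Fix an ω-regular language $L\subseteq\Sigma^\omega$. Two infinite words *agree* if both or neither belong to $L$. For $u,v\in\Sigma^+$, we write

- $u\sim v$ if $puw$ and $pvw$ agree for all $p\in\Sigma^*$ and $w\in\Sigma^\omega$,
- $u\approx v$ if $u\sim v$ and, moreover, $p(us)^\omega$ and $p(vs)^\omega$ agree for all $p,s\in\Sigma^*$.

The empty word forms a class of its own. Both relations are computable congruences of finite index. Replacing even infinitely many disjoint factors by $\approx$-equivalent ones preserves membership in $L$ [2, 11].

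A nonempty word $x$ is *idempotent* if $xx\approx x$. Throughout, $n$ is an *exponent*, that is, a positive number such that $x^n$ is idempotent for all $x\in\Sigma^+$. Multiples of exponents are exponents, and the class of $x^n$ does not depend on the choice.

**Definition 1.** The language $L$ is *tame* if $(x^nyx^n)^n\approx x^n$ for all $x\in\Sigma^+$ and $y\in\mathrm{alph}(x)^*$.

The complement of a tame language is tame. We use two standard facts about a finite semigroup $S$ [11], where $S^1$ is $S$ with an identity added.

- **(G1)** If $e$ is an idempotent of the minimal ideal, then $eS^1e$ is a group with identity $e$.
- **(G2)** If $s$ and $st$ generate the same two-sided ideal, then $s\in stS^1$.

**Lemma 2.** *Let $e,f$ be idempotent words and $v$ a word with $(evfe)^n\approx e$ and $(fevf)^n\approx f$. Then $pevf^\omega$ and $pe^\omega$ agree for every $p$.*

*Proof.* They agree with $pev(fevf)^\omega$ and $p(evfe)^\omega$, respectively. By idempotency, both of these agree with $p(evf)^\omega$. ∎

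The hypothesis holds if $L$ is tame and $\mathrm{alph}(v)\subseteq\mathrm{alph}(e)=\mathrm{alph}(f)$. By (G1), it also holds for any $L$ if $v\in B^*$ and the classes of $e,f$ lie in the minimal ideal of $B^+/{\approx}$.

**Lemma 3.** *A tame language is effectively a finite union of sets $U\cdot\mathrm{Inf}(B)$, where $U$ is a class of $\approx$.*

*Proof.* Let $w\in L$, and let $B$ be the set of letters occurring infinitely often in $w$. By Ramsey's theorem, $w=pe_1e_2\cdots$, where all $e_i$ have alphabet $B$ and are equivalent to the idempotent word $e=e_1$. Let $U$ be the class of $pe$, so $w\in U\cdot\mathrm{Inf}(B)$. Every word of $\mathrm{Inf}(B)$ has a factorization $vf_1f_2\cdots$ of the same kind, and Lemma 2 gives $U\cdot\mathrm{Inf}(B)\subseteq L$. Hence $L$ is the union of the sets of this form that it contains, and containment is decidable. ∎

### 2.2 Almost linear Büchi automata (ALBA)

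An ALBA [3] is a Büchi automaton in which every non-terminal strongly connected component has one state. Moreover, all states of a terminal component accept the language of one formula $\mathsf G\alpha_0\wedge\bigwedge_i\mathsf{GF}\alpha_i$ with propositional $\alpha_0,\alpha_i$. ALBA and LIO define the same languages [3].

**Lemma 4.** *An LTL-definable language is tame iff both it and its complement are recognized by ALBA.*

*Proof.* Let $L$ be tame and LTL-definable. Then $u^{n+1}\approx u^n$ for all $u$ [11]. For $u=x^nyx^n$ with $y\in\mathrm{alph}(x)^*$, we get $u\approx ux^n\approx u^{n+1}\approx u^n\approx x^n$. Thus the monoid $\Sigma^*/{\approx}$ belongs to DA. By Schützenberger's theorem [12], each class is a finite union of sets $A_0^*a_1A_1^*\cdots a_kA_k^*$ with $A_i\subseteq\Sigma$ and $a_i\in\Sigma$. Lemma 3 now yields an ALBA for $L$. The same argument applies to the complement.

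Conversely, let an ALBA with fewer than $n$ states accept $px^nw$. Some copy of $x$ is read within one component. Either this component is a state with loops under all letters of $x$, or it is terminal and these letters satisfy $\alpha_0$. So any word over $\mathrm{alph}(x)$ can be inserted before this copy, and $px^nyx^nw$ is accepted.

For an accepted word $p(x^ns)^\omega$, we treat in this way the finitely many blocks $x^n$ begun before the run enters its last component. Within that component, all remaining insertions can be made at once. If the complement is recognized by an ALBA too, we conclude that $x^nyx^n\approx x^n$. ∎

### 2.3 Three classes of modalities

We say that $L$ is *uniform* on a set of positions of $w$ if $w_i$ and $w_j$ agree for all $i,j$ in the set with $w(i)=w(j)$.

**Definition 5.** An ω-regular language $L$ is

- *bounded* if, for some $k$, membership depends only on the first $k$ letters,
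- *steady* if it is uniform on the first $|x|$ positions of $x^{n+1}w$, for all $x\in\Sigma^+$ and $w\in\Sigma^\omega$,
- *periodically steady* if it is uniform on all positions of $x^\omega$, for all $x\in\Sigma^+$,
- *recoverable* if $(x^nyx^n)^n\sim x^n$ for all $x\in\Sigma^+$ and all $y\in\Sigma^*$.

The class $\mathcal B$ consists of the bounded languages, and $\mathcal S$ of the tame steady languages. The class $\mathcal R$ consists of the languages that are tame, recoverable, and periodically steady.

Steady languages are periodically steady, and bounded languages are tame. Languages determined by the first letter lie in all three classes. Each class has a member lying in neither of the others:

- $\mathsf X\in\mathcal B$ is not periodically steady, as $(110)^\omega$ shows.
- $\mathsf F_{\mathsf s}\in\mathcal S$ is not bounded, and it is not recoverable (take $x=0$, $y=1$).
- $\mathsf{Par}\in\mathcal R$ is not bounded, and it is not steady (take $x=11$, $w=0^\omega$).

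## 3 Process rewrite systems (PRS)

Terms are given by $t::=\varepsilon\mid X\mid t.t\mid t\parallel t$, where $X$ ranges over constants. Both compositions are associative with unit $\varepsilon$, and $\parallel$ is commutative. A *PRS* [10] consists of an initial term and finitely many rules $l\xrightarrow{a}r$ with $l\ne\varepsilon$ and $a\in\Sigma$. A rule can be applied in any context of the form $C::=\square\mid C\parallel t\mid C.t$. The system is a *PA process* if all left-hand sides are constants.

The *trace* of a run is its sequence of labels. It is *terminating* if the run leads from the initial term to $\varepsilon$. *Model checking* asks whether the traces of all infinite runs from the initial term have a given property.

We use the following results.

- **(F1)** Reachability of a given term in a PRS, and in particular in a Petri net, is decidable [10].
- **(F2)** It is decidable whether a PRS has an infinite run satisfying a given Boolean combination of formulae $\mathsf F\alpha$ and $\mathsf{GF}\alpha$ with propositional $\alpha$ [5].
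- **(F3)** The minimal elements of an upward closed set $V\subseteq\mathbb N^d$ are computable if one can decide, for each $v\in(\mathbb N\cup\{\omega\})^d$, whether $V$ has an element below $v$ [14].

### 3.1 The decidability boundary

**Theorem 6.** *Let $O$ be a set of ω-regular future modalities. If $O$ is contained in $\mathcal B$, in $\mathcal S$, or in $\mathcal R$, then model checking PRS against $\mathrm{LTL}(O)$ is decidable. Otherwise, model checking PA against some fixed formula of $\mathrm{LTL}(O)$ is undecidable. For finite $O$ given by Büchi automata, deciding which case holds is PSPACE-complete.*

As $\mathsf U$ lies in none of the classes and $\mathsf{GF}\in(\mathcal S\cap\mathcal R)\setminus\mathcal B$, this includes the undecidability of $\mathrm{LTL}(\mathsf U)$ and $\mathrm{LTL}(\mathsf X,\mathsf{GF})$ from [6]. It also gives the claims about $\mathsf{Par}$ made in the introduction. The proof rests on a statement about single properties.

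**Theorem 7.** *Let $L$ be ω-regular.*

1. *If $L$ is not tame, then model checking PA against some fixed Boolean combination of instances of $L$ is undecidable.*
2. *If $L$ is tame, then model checking PRS against $L$ is decidable, uniformly in a Büchi automaton for $L$.*

For example, part 1 applies to the property "$a$ holds at every even position". Together with Lemma 4, the theorem has the following consequence, which covers fragments with past operators as well.

**Corollary 8.** *For a class of LTL-definable languages closed under Boolean operations and instances, the following are equivalent: model checking is decidable for PA; it is decidable for PRS; every language of the class is recognized by an ALBA; every language of the class is definable in LIO.*

## 4 Reduction CFL intersection → model checking

This section proves Theorem 7(1). We first extract from $L$ a finite graph that constrains interleavings. We then show that every such graph can synchronize two threads.

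### 4.1 Monitors

A *monitor* over $B$ is a finite, strongly connected, deterministic graph with edges labelled by $B$ and with a root $o$. We require that every letter of $B$ labels an edge and that some word over $B$ labels no path.

For the last requirement, it suffices to have a word $z$ that labels no path from $o$. Indeed, if a word $u$ can be read from some vertex, extend $u$ so that this path returns to $o$, and append $z$. The number of vertices from which the word can be read decreases, and we repeat.

**Lemma 9.** *If $L$ is not tame, there is a monitor $H$ over some $B\subseteq\Sigma$ with the following property. For every finite alphabet $\Gamma$ and nonempty set $\mathcal H$ of maps $\Gamma\to B$, there are a Boolean combination $\Phi$ of instances of $L$ and a computable map $W\mapsto W^\dagger$ from PA processes over $\Gamma$ to PA processes such that:*

*(a) If $W$ has a terminating trace $w$ such that $h(w)$ labels a cycle at $o$ for all $h\in\mathcal H$, then $W^\dagger$ has an infinite trace in $\Phi$.*

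*(b) If $W^\dagger$ has an infinite trace in $\Phi$, then $W$ has a terminating trace $w$ such that $h(w)$ labels a path from $o$ for all $h\in\mathcal H$.*

*Proof.* A *fresh* word consists of new, pairwise distinct letters. Cycles need not be simple. There are two cases.

**Case 1: there are an idempotent $x$ and $y\in\mathrm{alph}(x)^*$ with $z=(xyx)^n\not\sim x$.**

For some $p$, the words $p_1=px^{|z|}$ and $p_2=pz^{|x|}$ have different residuals $L_1$ and $L_2$. Note that $|p_1|=|p_2|$. Reading $x$ fixes both residuals, and reading $z$ sends both to $L_2$. In particular, $L_1$ is neither empty nor $\Sigma^\omega$.

Let $B=\mathrm{alph}(x)$ act on pairs of residuals, and let $H$ be the strongly connected component of $o=(L_1,L_2)$. The word $x$ labels a cycle at $o$. The word $z$ leads to $(L_2,L_2)$, from which $o$ is unreachable. Hence $H$ is a monitor.

Choose finitely many words $s_kt_k^\omega$ that distinguish all residuals of $L$ and include a word in $L_1$ and a word outside $L_1$. We may assume that $|s_k|$ and $|t_k|$ do not depend on $k$. Take fresh words $\bar p,\bar s,\bar t$ of lengths $|p_1|,|s_k|,|t_k|$. The process $W^\dagger$ performs $\bar p$, then runs $W$, and after its termination performs $\bar s\,\bar t^{\,\omega}$.

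Extend each $h\in\mathcal H$ to $h_{i,k}$ by sending $\bar p,\bar s,\bar t$ to $p_i,s_k,t_k$. The property $\Phi$ says that, for all $h,i,k$, the image under $h_{i,k}$ lies in $L$ exactly if $s_kt_k^\omega\in L_i$. Then $\bar p\,w\,\bar s\,\bar t^{\,\omega}\in\Phi$ iff every $h(w)$ labels a cycle at $o$. A trace that stays in $W$ forever is not in $\Phi$, because its image under $h_{1,k}$ does not depend on $k$. This proves (a) and (b).

**Case 2: Case 1 does not apply.** Then
$$(x^nyx^n)^n\sim x^n\quad\text{whenever } y\in\mathrm{alph}(x)^*.\tag{1}$$
As $L$ is not tame, there are an idempotent $x$, a word $z=(xyx)^n$ with $y\in\mathrm{alph}(x)^*$, and words $p,s$ such that $p(xs)^\omega$ and $p(zs)^\omega$ disagree. Put $B=\mathrm{alph}(xs)$ and $e_0=(xs)^n$. Since $z\sim x$, the words $pe_0(xs)^\omega$ and $pe_0(zs)^\omega$ disagree too.

Let $S=B^+/{\approx}$, and let $r\in B^+$ be an idempotent word whose class lies in the minimal ideal of $S$. We claim that $pe_0w$ agrees with $pe_0r^\omega$ whenever $w\in B^\omega$ contains $r$ infinitely often. By Ramsey's theorem, we may assume $w=vf^\omega$, where $f$ is idempotent and contains $r$. The class of $f$ then lies in the minimal ideal. By (1), $e_0\sim e_0vfv'$ for some $v'\in B^*$. So $pe_0r^\omega$ agrees with $pe_0vfv'r^\omega$, which agrees with $pe_0vf^\omega$ by Lemma 2.

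After complementing $L$ if necessary, we therefore have
$$pe_0w\notin L\quad\text{whenever } w\in B^\omega\text{ contains } r\text{ infinitely often}.\tag{2}$$

Call an idempotent word $e$ with alphabet $B$ *good* if $qe^\omega\in L$ for some $q\in pe_0B^*$. One of $(xs)^n$ and $(zs)^n$ is good. Choose a good $e$ whose class generates an inclusion-minimal ideal of $S$ among good words, and fix a corresponding $q$.

Let $B$ act on $S$ by right multiplication. Let $o$ be the class of $e$, and $H$ its strongly connected component. The word $e$ labels a cycle at $o$. If $r$ labelled a path from $o$ in $H$, then $e\approx erv$ for some $v\in B^*$, and $q(erv)^\omega\in L$ would contradict (2). Hence $H$ is a monitor.

Put $e'=(ere)^n$, so that $e'\sim e$ by (1). Take fresh words $\bar q,\bar e$ of lengths $|q|$ and $|e||e'|$. The process $W^\dagger$ performs $\bar q$ and then repeats forever the sequential composition of $\bar e$ and $W$. Extend each $h\in\mathcal H$ in two ways:
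$$h_1(\bar q)=h_2(\bar q)=q,\qquad h_1(\bar e)=e^{|e'|},\qquad h_2(\bar e)=(e')^{|e|}.$$
The property $\Phi$ says that every $h_1$-image lies in $L$ and no $h_2$-image does.

For $w$ as in (a), we have $e\,h(w)\approx e$ for all $h$. Together with (2), this gives $\bar q(\bar ew)^\omega\in\Phi$.

For (b), take a trace in $\Phi$. If it contained $\bar e$ only finitely often, its images under $h_1$ and $h_2$ would agree, since $e\sim e'$. So it has the form $\bar q\,\bar ew^{(1)}\bar ew^{(2)}\cdots$ with terminating traces $w^{(i)}$ of $W$.

Fix $h$. By Ramsey's theorem, the words $h_1(\bar ew^{(i)})$ can be grouped, from some index on, into consecutive products all equivalent to the first of them, an idempotent $f$. The word $f$ is good and begins with $e$, so by minimality it generates the same ideal as $e$. For all large $i$, the ideal generated by $e\,h(w^{(i)})$ lies between these two. By (G2), $h(w^{(i)})$ labels a path from $o$ in $H$. As $\mathcal H$ is finite, one $i$ works for all $h$. ∎

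### 4.2 Synchronization by counting

Fix a monitor $H$. Let $d$ be the greatest common divisor of its cycle lengths. The *phase* of a vertex is the length modulo $d$ of any path leading to it from $o$. By strong connectivity, there is $g\ge1$ such that any two vertices are joined by a path of every length at least $g$ that is congruent to the difference of their phases.

We identify the signs $+$ and $-$ with $1$ and $-1$.

**Lemma 10.** *There are an alphabet $\Gamma_0$, a constant $C$, and, for each sign $\sigma$, nonempty words $u_\sigma,v_\sigma$ over $\Gamma_0$ and an interleaving $c_\sigma$ of them, such that the following holds. The set $\mathcal H$ of maps $h:\Gamma_0\to B$ for which $h(c_+)$ and $h(c_-)$ label cycles at a common vertex of phase $0$ is nonempty. Moreover, let $w$ be an interleaving of*
$$u_{\sigma_1}\cdots u_{\sigma_k}\quad\text{and}\quad v_{\sigma'_1}\cdots v_{\sigma'_{k'}},\qquad\text{where }\sum_i\sigma_i=\sum_i\sigma'_i=0,$$
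*such that $h(w)$ labels a path from a vertex of phase $0$ for all $h\in\mathcal H$. Then, after each prefix of $w$, the sum of signs of the completed $u$-blocks and the sum of signs of the completed $v$-blocks differ by at most $C$.*

*Proof.* We assign weights to actions so that no factor of $w$ can have a very negative weight.

*Obstacles.* A *pattern* is a partial map $P$ from $\mathbb Z$ to $B$ with finite domain. It is *feasible* if some bi-infinite path, whose edge number $j$ starts in phase $j\bmod d$, carries $P(j)$ on edge $j$ for all $j$ in the domain. Infeasible patterns exist because $H$ is a monitor. Let $\ell\ge1$ be the least size of an infeasible pattern, and fix one of this size. An *obstacle* is an infeasible pattern of size $\ell$ with the same multiset of letters as the fixed one.

Shifts by $d$ preserve obstacles. Consecutive positions of an obstacle differ by at most $g$. Otherwise, paths realizing the two smaller patterns on either side of the gap could be joined. Fix a multiple $m$ of $d$ with $m>2\ell g$. Every obstacle then has diameter less than $m/2$. The choice of $g$ also gives:

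(∗) If $s<t$ are multiples of $m$, every feasible pattern with domain in $[s+g,t-g)$ is realized by a cycle at $o$ whose edges are numbered $s,\dots,t-1$.

*Weights.* In each obstacle, choose one position as its *anchor*, compatibly with shifts by $m$. Let $a(j)$ be the number of obstacles anchored at $j$. The function $a$ has period $m$, and we can make it non-constant. If $\ell=1$, it is so already: the letter of the obstacles labels an edge, so it is feasible at some position. If $\ell\ge2$ and $a$ is constant, move the anchor in one obstacle and in all its shifts by multiples of $m$.

Let $\kappa$ be the mean of $a$, and put $\rho(j)=a(j)-\kappa$. Then $\rho$ takes both positive and negative values and sums to zero over a period. For some constant $C_0$, every interval of $N$ integers contains the domains of at least $\kappa N-C_0$ obstacles.

*Blocks.* Put $D=m^2$ and
$$\Gamma_0=\{+,-\}\times\{0,\dots,3D-1\},\qquad c_\sigma=(\sigma,0)(\sigma,1)\cdots(\sigma,3D-1).$$
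Any cycle of length $3D$ at $o$ gives a member of $\mathcal H$. The action $(\sigma,j)$ has *index* $j$ and *weight* $\rho(j)$. It is *inner* if $D\le j<2D$, and *outer* otherwise.

Let $v_+$ be the subword of $c_+$ formed by the inner actions of non-positive weight. Let $v_-$ be the subword of $c_-$ formed by the inner actions of positive weight. Let $u_\sigma$ be the rest of $c_\sigma$. For some $\lambda>0$, the word $u_\sigma$ has weight $\sigma\lambda$ and $v_\sigma$ has weight $-\sigma\lambda$.

Each action belongs to only one thread, each of the four blocks has length at least $m$, and all outer actions belong to the first thread. Consequently:

(∗∗) Two distinct positions of $w$ at distance less than $m$ carry different actions. If both actions are outer, their indices differ as well.

*Charging.* Let $P$ be an obstacle whose domain is a set of positions of $w$. By (∗∗), these positions carry $\ell$ distinct actions, and $P$ assigns a letter to each of them. Choose
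$$s\in\{m,2m,\dots,(\ell+1)m\},\qquad t\in\{3D-m,3D-2m,\dots,3D-(\ell+1)m\}$$
at distance more than $g$ from the indices of these actions. This is possible since each index excludes at most one candidate. Note that $s<D$ and $t>2D$.

We distribute the $\ell$ letters among three patterns $P_+,P_-,P_0$. The letter assigned to $(\sigma,j)$ is placed

- at position $j$ of $P_\sigma$ if $s\le j<t$,
- at position $j$ of $P_0$ if $j<s$,
- at position $j-3D$ of $P_0$ if $j\ge t$.

There is no collision in $P_0$, by (∗∗).

Suppose that all three patterns are feasible. By (∗), they are realized by cycles $\gamma_+,\gamma_-$ at $o$ numbered $s,\dots,t-1$, and a cycle $\gamma_0$ at $o$ numbered $t-3D,\dots,s-1$. Define $h$ so that $h(c_\sigma)$ reads the non-negative part of $\gamma_0$, then $\gamma_\sigma$, and then the negative part of $\gamma_0$. Then $h\in\mathcal H$, and $h(w)$ carries the pattern $P$. As $h(w)$ labels a path from phase $0$, the pattern $P$ is feasible, a contradiction.

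So one of the three patterns, say $P'$, is infeasible. By minimality of $\ell$, it contains all $\ell$ letters and is an obstacle. We *charge* $P$ to the position of $w$ whose letter was placed at the anchor of $P'$. This position lies in the domain of $P$.

A position $i$ carrying $(\sigma,j)$ is charged at most $a(j)$ times. To see this, shift $P'$ by $3D$ if necessary, so that it is anchored at $j$. It suffices to show that $i$ and the resulting obstacle determine $P$. The obstacle gives the indices of the $\ell$ actions and their letters. All these actions occur in $w$ at distance less than $m/2$ from $i$. By (∗∗), an outer index determines such a position. If an inner index occurs, then $P'=P_\sigma$, so the whole action is known, and (∗∗) again determines its position.

*Conclusion.* A factor of $w$ of length $N$ receives at least $\kappa N-C_0$ charges. Its weight is therefore at least $-C_0$. The whole word $w$ has weight zero. Applying the bound to a prefix and to the remaining suffix shows that every prefix has weight in $[-C_0,C_0]$. Up to a bounded contribution of two unfinished blocks, this weight is $\lambda$ times the difference of the two sums of signs. ∎

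### 4.3 The reduction

*Proof of Theorem 7(1).* Take $H$ from Lemma 9 and apply Lemma 10. Let $\alpha,\beta$ be fresh words of length $m$. Extend each $h\in\mathcal H$ so that $h(\alpha)$ leads from $o$ to the common vertex of its two cycles and $h(\beta)$ leads back. Lemma 9 now gives a fixed property $\Phi$.

Fix an integer $K>2C$ and encode $b\in\{1,2\}$ by the sign sequence $+^{bK}-^{bK}$, a *peak* of height $bK$. It is undecidable whether two context-free languages $L_1,L_2\subseteq\{1,2\}^+$ intersect. From grammars in Greibach normal form, we obtain sequential PA processes $Y_1,Y_2$ whose terminating traces are the encodings of $L_1$ in $u$-blocks and of $L_2$ in $v$-blocks, respectively. Let $W$ perform $\alpha$, then $Y_1\parallel Y_2$, and then $\beta$. We show that $W^\dagger$ has an infinite trace in $\Phi$ iff $L_1\cap L_2\ne\emptyset$.

A common word with encoding $\sigma_1\cdots\sigma_k$ gives the terminating trace $\alpha c_{\sigma_1}\cdots c_{\sigma_k}\beta$, and Lemma 9(a) applies.

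Conversely, Lemma 9(b) gives a trace $\alpha w\beta$ such that $w$ satisfies the assumptions of Lemma 10. Let the threads encode $b_1\cdots b_k\in L_1$ and $b'_1\cdots b'_{k'}\in L_2$. Their running sums of signs $f$ and $f'$ always differ by at most $C$.

When $f$ reaches the top of its $i$th peak, we have $f'\ge b_iK-C>C$. So $f'$ is inside some peak $\iota(i)$ with $b'_{\iota(i)}\ge b_i$. Before the next top, $f$ returns to $0$, and then $f'\le C$. Within one peak, $f'$ cannot drop from above $C$ to at most $C$ and rise again. Hence $\iota$ is strictly increasing. Together with the symmetric argument, this gives $k=k'$ and $b_i=b'_i$ for all $i$.

Model checking PA against the complement of $\Phi$ is therefore undecidable. ∎

## 5 Reduction model checking → reachability and fairness

This section proves Theorem 7(2). As tameness is preserved by complement, Lemma 3 leaves the following task. Given a class $U$ of the congruence $\approx$ of a tame language and a set $B$, decide whether a PRS has a trace in $U\cdot\mathrm{Inf}(B)$.

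### 5.1 Frames

We use Mayr's normal form [10], with a silent label $\tau$ that is omitted from traces. Parse the initial term and both sides of all rules into binary trees, bracketing sequential compositions to the left. Introduce a constant $[t]$ for each term at a node, with $[X]=X$ and $[\varepsilon]=\varepsilon$. For each inner node, add silent rules in both directions between $[t\parallel t']$ and $[t]\parallel[t']$, or between $[t.t']$ and $[t].[t']$. Replace each rule $l\xrightarrow{a}r$ by $[l]\xrightarrow{a}[r]$.

This preserves infinite traces. Expanding the brackets turns a new run into an old one. Conversely, represent an old term by keeping the right operands of sequential compositions folded and everything else unfolded. An old step is then simulated by folding its left-hand side, applying the new rule, and unfolding.

Thus we may start from a constant $X_0$, and the rules are

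- *local rules* between parallel compositions of constants,
- silent *calls* $X\to Y.Z$,
- silent *returns* $R.Z\to X$, where $R$ is a constant or $\varepsilon$.

Here we treat the identity $\varepsilon.Z=Z$ as an explicit return. A *configuration* is then a finite multiset of constants and *frames* $(t).Z$, where the *content* $t$ is again a configuration. A step is *inside* a frame if it rewrites its content, at any depth. The call and the return of a frame are not inside it.

**Lemma 11.** *One can compute $k$ such that every finite run from $X_0$ can be rearranged, keeping its final configuration and the $\approx$-class of its trace, so that the steps inside each frame form at most $k$ intervals.*

*Proof.* Consider words $u_1,v_1,\dots,u_k,v_k$, possibly empty. *Sorting* a segment $u_iv_i\cdots u_jv_j$ with $i<j$ means replacing it by $u_i\cdots u_jv_i\cdots v_j$. Colour each pair $i<j$ of even numbers in $[0,k]$ by the classes of $u_{i+1}v_{i+1}\cdots u_jv_j$ and of its sorted version. Choose $k$ so that Ramsey's theorem gives a homogeneous set of size $3n+1$.

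We obtain $3n$ consecutive segments equivalent to the first one, $x$, with $xx\approx x$. Their sorted versions are equivalent to a permutation $y$ of $x$. Sorting the middle segment of each of the $n$ triples preserves the class, because $(xyx)^n\approx x\approx x^{3n}$.

A *switch* of a frame is a pair of adjacent steps of which exactly one is inside the frame. Among the admissible rearrangements, take one with the fewest switches in total. Suppose that a frame $F$ has more than $k$ intervals. Apply the sorting above to its first $k$ intervals $u_i$ and the gaps $v_i$ following them. The frame exists throughout these gaps, so its steps commute with theirs. We get an admissible run in which $F$ has fewer switches.

The steps inside any other frame form a subset of those inside $F$, a set disjoint from them, or a superset. In the first two cases, every interval of that frame stays contiguous. In the third case, every interval of its complement does. The first and last steps of the run do not move. So no frame gains a switch, which contradicts minimality. ∎

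### 5.2 Summaries

Let $S=\Sigma^*/{\approx}$. The *value* of a finite run is the class of its trace. A *$B$-run* is a finite or infinite run with labels in $B\cup\{\tau\}$. A configuration $t$ has the *outcome*

- $\mathrm{is}(R)$ if $t=R$,
- $\mathrm{reach}(R)$ if a $B$-run leads from $t$ to $R$,
- $\mathrm{rep}(A)$, for $A\subseteq B$, if some $B$-run from $t$ contains every letter of $A$ infinitely often.

A *summary* $(Y,\pi,\theta)$ consists of a constant, a sequence of at most $k$ elements of $S$, and an outcome. It is *true* if some run from $Y$ splits into consecutive pieces with values $\pi$ and ends in a configuration with outcome $\theta$. Our task is to decide whether $(X_0,(U),\mathrm{rep}(B))$ is true.

For a set $\mathcal I$ of summaries, we define a Petri net. Its places are the constants and the *stubs* $\langle\pi,\theta,Z\rangle$, which stand for frames. Its transitions are

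- the local rules, with their values,
- $X\to\langle\pi,\theta,Z\rangle$ with value $1$, for each call $X\to Y.Z$ and $(Y,\pi,\theta)\in\mathcal I$,
- $\langle(s,\pi),\theta,Z\rangle\to\langle\pi,\theta,Z\rangle$ with value $s$,
- $\langle(),\mathrm{is}(R),Z\rangle\to X$ with value $1$, for each return $R.Z\to X$.

Stubs $\langle(),\mathrm{reach}(R),Z\rangle$ and $\langle(),\mathrm{rep}(A),Z\rangle$ are *settled*. A marking is settled if all its stubs are.

We evaluate outcomes of settled markings in an *extended system*. It has the rules of the PRS labelled in $B\cup\{\tau\}$, and the settled stubs as new constants. It also has a silent rule $\langle(),\mathrm{reach}(R),Z\rangle\to X$ for each return $R.Z\to X$, and an $a$-labelled loop on $\langle(),\mathrm{rep}(A),Z\rangle$ for each $a\in A$.

The set $\mathcal I$ *derives* $(Y,\pi,\theta)$ if some firing sequence from $Y$ splits into pieces with values $\pi$ and ends in a settled marking with outcome $\theta$.

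**Lemma 12.** *It is decidable whether $\mathcal I$ derives a given summary.*

*Proof.* Add to the net a finite control that checks the values of the pieces. When $\pi$ is complete, the control may enter a final state that disables the transitions above. For $\mathrm{is}(R)$, we now have a reachability question.

For $\mathrm{reach}(R)$, add a disjoint copy of the extended system. In its final state, the control converts constants and settled stubs into their copies, one at a time, and then disappears. We ask by (F1) whether the copy of $R$ is reachable.

The settled markings with outcome $\mathrm{rep}(A)$ form an upward closed set of settled markings. For $A=\emptyset$, it contains all of them. For $A\ne\emptyset$, we apply (F3). Given a vector with some entries $\omega$, start the extended system with the finite entries and with a generator that adds tokens to the $\omega$-places under a new label. Ask by (F2) for a run with finitely many generator steps and with every letter of $A$ infinitely often. The generator steps can be moved to the front, so this is the test required by (F3).

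Once the minimal elements are known, let the final control state discard constants and settled stubs, and ask whether a minimal element is reachable in that state. ∎

*Proof of Theorem 7(2).* Derivation is monotone and there are finitely many summaries. By Lemma 12, we can compute the least set $\mathcal I$ closed under derivation. We show that it contains $(X_0,(U),\mathrm{rep}(B))$ iff this summary is true.

True summaries derive only true summaries. Given a firing sequence, replace each stub by a frame that executes a witnessing run piece by piece. At the end, the content of each remaining frame has the promised outcome. A run of the extended system is then imitated as follows. Just before a $\mathrm{reach}(R)$ stub is rewritten, run the content of its frame to $R$. In place of the loops on $\mathrm{rep}$ stubs, fairly interleave the runs they promise. Hence all summaries in $\mathcal I$ are true.

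Conversely, take a finite run with value $U$ that has a continuation with trace in $\mathrm{Inf}(B)$. Rearrange the finite run by Lemma 11. To each frame created in it, assign the summary consisting of its initial content, the values of its intervals, and the outcome

- $\mathrm{is}(R)$ if it returns with content $R$ during the finite run,
- $\mathrm{reach}(R)$ if it does so during the continuation,
- $\mathrm{rep}(A)$ otherwise, where $A$ is the set of letters occurring infinitely often inside it.

Treat the whole system as an outermost frame with summary $(X_0,(U),\mathrm{rep}(B))$.

The summary of a frame is derived from those of its children. Indeed, each interval of a child lies within one interval of the parent and can be replaced by one stub transition. The resulting marking is settled. For $\mathrm{is}(R)$, it equals $R$. For the other outcomes, replay the continuation inside the parent in the extended system, omitting the steps inside these children. Children that return use their silent rules, and the finitely many others fire their loops fairly. By induction from the innermost frames, all these summaries lie in $\mathcal I$. ∎

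## 6 Classification of modalities

By Theorem 7, it remains to determine when every formula of $\mathrm{LTL}(O)$ is tame. Tameness of the modalities is not enough: $\mathsf F$ and $\mathsf X$ are tame, but $\mathsf F(a\wedge\mathsf Xa)$ is not.

**Lemma 13.** *Each of $\mathcal B,\mathcal S,\mathcal R$ is closed under nesting: if it contains $M$ and the languages of $\varphi_1,\dots,\varphi_r$, then it contains the language $L$ of $M(\varphi_1,\dots,\varphi_r)$.*

*Proof.* This is clear for $\mathcal B$, so consider $\mathcal S$ or $\mathcal R$. Let $n$ be a common exponent of all languages involved. Recall that $L=T^{-1}(M)$, and write $T(u\mid w)$ for the first $|u|$ letters of $T(uw)$.

*Steadiness.* In both classes, $T(x^\omega)=h(x)^\omega$ for a letter-to-letter map $h$ depending on $x$. Thus periodic steadiness passes from $M$ to $L$. In $\mathcal S$, steadiness of the $\varphi_i$ applied to the word $x^{n+1}$ gives
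$$T(x^{n+1}\mid x^{n(n+1)}w)=h(x)^{n+1}$$
for some letter-to-letter map $h$. As $M$ is steady, $L$ is uniform on the first $|x|$ positions of $x\,x^{n(n+2)}w$. Hence it is uniform on those of $x\,x^nw$.

*The relation $\sim$.* Let $x$ be an $n$th power and $z=(xyx)^n$. In $\mathcal S$ we assume $y\in\mathrm{alph}(x)^*$, while in $\mathcal R$ the word $y$ is arbitrary. For each $\varphi_i$, all words of $\{x,z\}^+$ are $\sim$-equivalent to $x$. Put $\zeta=(x^nzx^n)^n$. For $L$, we have $x^nx\approx x$ and $\zeta x\approx z$.

Given $p$ and $w$, put
$$P=T(p\mid xw),\qquad X=T(x\mid xw),\qquad Z=T(z\mid xw).$$
Then
$$T(p\,x^nx\,w)=PX^n\,T(xw),\qquad T(p\,\zeta x\,w)=P(X^nZX^n)^n\,T(xw).$$
In $\mathcal R$, these two words agree for $M$ because $M$ is recoverable. In $\mathcal S$, the word $T((xz)^{n+1}w)$ begins with $XZ$. Steadiness of the $\varphi_i$ and $\mathrm{alph}(z)\subseteq\mathrm{alph}(x)$ give $\mathrm{alph}(Z)\subseteq\mathrm{alph}(X)$, so the two words agree because $M$ is tame. In both cases $x\sim z$ for $L$. In particular, $L$ is recoverable in the case of $\mathcal R$.

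*The relation $\approx$.* Now let $y\in\mathrm{alph}(x)^*$ in both classes, so that $x\approx z$ for each $\varphi_i$. Given $p$ and $s$, define $P,X,Z$ as above with $w=s(xs)^\omega$, and put $V=T(xs\mid xw)$. Then
$$T\big(p(x^nxs)^\omega\big)=P(X^nV)^\omega,\qquad T\big(p(\zeta xs)^\omega\big)=P\big((X^nZX^n)^nV\big)^\omega.$$
Moreover, $T((xzxs)^\omega)=(XZV)^\omega$. Periodic steadiness of the $\varphi_i$ thus gives $\mathrm{alph}(Z)\subseteq\mathrm{alph}(X)$. As $M$ is tame, the two displayed words agree. Hence $L$ is tame. ∎

**Lemma 14.** *If every formula of $\mathrm{LTL}(O)$ is tame, then $O$ is contained in $\mathcal B$, in $\mathcal S$, or in $\mathcal R$.*

*Proof.* All modalities in $O$ are tame. If all are steady, then $O\subseteq\mathcal S$. So let $N\in O$, over an alphabet $\Sigma$, be not steady. If possible, choose $N$ not even periodically steady. Let $M\in O$ be arbitrary, with alphabet $\Delta$. We use $N$ to introduce new letters into the input of $M$.

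Consider three-track words over $\Sigma\times\Delta\times\Delta$. The *output* at a position is the entry of the second track if $N$ holds there on the first track, and the entry of the third track otherwise. The bits of the output are Boolean combinations of atomic propositions and $N$. Hence some formula $\varphi\in\mathrm{LTL}(O)$ says that the output lies in $M$. Let $n$ be a common exponent of $N$, $M$, and $\varphi$.

There are $x,w$ and $i,j<|x|$ with $x(i)=x(j)$ such that, in $x^{n+1}w$, the modality $N$ holds at $i$ and fails at $j$. If $N$ is not periodically steady, take $w=x^\omega$. Put $u=x^n$ and $w'=x^{n+1}w$. In each of the first $k$ copies of $u$ in any word $u^kw'$, the modality $N$ holds at offset $i$ and fails at offset $j$.

Given $X\in\Delta^+$, put $X_1=X^{|u||\Delta|}$. Let $\hat x$ have first track $u^{|X||\Delta|}$ and the other two tracks $X_1$, with one change: for $t=1,\dots,|\Delta|$, write the $t$th letter of $\Delta$ on the third track at offset $i$ of the $t$th copy of $u$. Obtain $\hat y$ from $\hat x$ by overwriting, in each copy of $u$, the whole letter at offset $j$ with the letter at offset $i$.

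The words $\hat x$ and $\hat y$ have the same first track, and $\mathrm{alph}(\hat y)\subseteq\mathrm{alph}(\hat x)$. When followed by a first track from $u^*w'$, the word $\hat x$ outputs $X_1$, while $\hat y$ outputs a fixed word $Y_1$ containing all letters of $\Delta$. Put
$$E_X=(X_1^nY_1X_1^n)^n.$$
This word is idempotent for $M$ and has alphabet $\Delta$.

Using equal second and third tracks, we can output any prefix, and any suffix over the first track $w'$. Tameness of $\varphi$, applied to $\hat x$ and $\hat y$, therefore gives $X^n\sim E_X$ for $M$. As $M$ is tame, every $Y\in\Delta^*$ satisfies
$$(X^nYX^n)^n\sim(E_XYE_X)^n\approx E_X\sim X^n.$$
So every $M\in O$ is recoverable. If all modalities are periodically steady, then $O\subseteq\mathcal R$.

Otherwise $w'=u^\omega$, so the outputs are the same in infinite products of $\hat x$ and $\hat y$. Tameness of $\varphi$ then also shows that $PX^\omega$ and $PE_X^\omega$ agree for $M$, for all $P$ and $X$. Consequently, for all $P,V\in\Delta^*$ and $X,Y\in\Delta^+$, the words
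$$PX^nVY^\omega,\qquad PX^nVE_Y^\omega,\qquad PE_XVE_Y^\omega,\qquad PE_X^\omega$$
agree, where the last step uses Lemma 2. The last word does not depend on $VY^\omega$. Hence the residual of $M$ by $PX^n$ is $\emptyset$ or $\Delta^\omega$.

Every sufficiently long word has distinct prefixes $P$ and $PX$ with the same residual, which is then also the residual by $PX^n$. So $M$ is bounded, and $O\subseteq\mathcal B$. ∎

*Proof of Theorem 6.* Atomic propositions and Boolean connectives are determined by the first letter, so they belong to all three classes. By Lemmas 13 and 14, all formulae of $\mathrm{LTL}(O)$ are tame iff $O$ lies in one of the classes. Theorem 7 gives the decidability and undecidability claims.

For membership in PSPACE, note first that a language is unbounded iff its residual by some $px^n$ is neither empty nor full, by the last argument above. Infinite words in witnesses can be taken ultimately periodic. Thus the failure of each property in Definitions 1 and 5 is witnessed by a constant number of finite words; for the two kinds of steadiness, we split $x$ as $x_1ax_2ax_3$. Only the alphabets and transition matrices of these words matter. Here a matrix records, for each pair of states, whether there is a path and whether there is one through an accepting state. We can guess the words letter by letter and compute these data, including idempotent powers, in polynomial space.

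For hardness, we reduce from universality of a nondeterministic finite automaton $A$ over $\{a,b\}$. Write $\Delta=\{0,1\}^2=\{a,b,c,d\}$ and put
$$M=\{a,b\}^\omega\ \cup\ L(A)\{c,d\}\Delta^\omega\ \cup\ \{a,b\}^*\{c,d\}\Delta^*aa\Delta^\omega.$$
If $A$ is universal, then $M=\Delta^\omega\in\mathcal B$. If $A$ rejects $p$, the residual of $M$ by $pc$ is $\Delta^*aa\Delta^\omega$. Then $x=ab$ and $y=a$ show that $M$ is not tame. ∎

## 7 Conclusion

For logics with all Boolean connectives and ω-regular future modalities, model checking of infinite runs has the same decidability boundary for PA and for PRS. It is given by three maximal classes of modalities, and membership in them is decidable. For LTL fragments closed under Boolean connectives and propositional substitutions, translatability into ALBA is both sufficient and necessary for decidability.

Two directions remain open. Our undecidability proof uses negation, so it does not classify fragments that are, like LIO, closed only under conjunction and disjunction. Further, Theorem 7 applies to logics with past operators, but we have no analogue of the three classes for them.
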